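\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\tLS}{\widetilde{\mathsf{LS}}}
\newcommand{\Adv}{\mathsf A}
\newcommand{\clip}{\mathsf{Clip}}
\newcommand{\lse}{\operatorname{lse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Private Policy Optimization in Adversarial Linear MDPs:\\ Additive Privacy Cost at the Optimal Rate, and Arbitrary Rewards}
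\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reinforcement learning (RL) system that serves individual users should protect both their trajectories and their rewards. We consider this problem under joint differential privacy (JDP) in episodic linear Markov decision processes (MDPs) with unknown transitions, adversarial rewards and full-information feedback. For adaptive linear rewards, He (2026) proved $\tO(K^{3/4})$ regret over $K$ episodes. In the same model we prove the high-probability bound $\tO(\sqrt K+K^{1/4}/\epsilon+\epsilon^{-3/2})$, which is at most $\tO(\sqrt K+\epsilon^{-2})$. The rate in $K$ is optimal, and no power of $1/\epsilon$ multiplies it. Our algorithm releases statistics in only $\mathcal O(\sqrt K)$ batches, and cancels the regret caused by batching through a small correction to the action probabilities. We also answer He's open question on arbitrary bounded rewards. For a reward sequence fixed in advance, we obtain $\tO(\sqrt K/\epsilon)$ regret with no dependence on the number of states, and we prove a lower bound that matches in $K$ and $\epsilon$.
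\end{abstract}

\section{Introduction}

When RL is used for recommendation or treatment planning, each episode belongs to one person. The states describe that person's circumstances, and the rewards describe her preferences. Both influence the actions shown to later users, so both can leak. Joint differential privacy~\cite{kearns,vietri} limits this leakage while still letting a user's own actions depend on her data.

Preferences differ between users and may react to what the system has published, which leads to MDPs with adaptive adversarial rewards. With linear transitions and linear rewards, policy optimization attains $\tO(\sqrt K)$ regret without privacy~\cite{sherman,cassel}. He~\cite{he26} gave the first private guarantee. Keeping only $K$ and the privacy parameter $\epsilon$, it is
\[
\tO\big(K^{3/4}+K^{5/8}/\sqrt\epsilon+\sqrt K/\epsilon\big).
\]
Privacy is a lower-order cost here, but only relative to a suboptimal leading term.

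Two obstacles arise at the rate $\sqrt K$. First, every regression on old trajectories consumes privacy budget. This calls for long batches, yet holding the policy fixed for $B$ episodes costs order $\sqrt{BK}$. Second, an adaptive adversary can align its rewards with published noise. Bounding such noise in the worst case typically gives multiplicative bounds such as $\sqrt{K/\epsilon}$~\cite{shariff,kairouz}. We therefore ask:
\begin{center}
\emph{Can privacy be a lower-order cost at the optimal rate $\sqrt K$, against an adaptive adversary?}
\end{center}
It can for linear rewards of fixed dimension, and it cannot for arbitrary rewards. Our contributions are the following.
\begin{enumerate}
\item In the model of~\cite{he26}, Algorithm~\ref{alg:1} is $(\epsilon,\delta)$-JDP and has regret
\[
\tO\Big(H^2\sqrt{d(d^2+p)K}+\mathrm{poly}(d,p,H,L)\big(K^{1/4}/\epsilon+\epsilon^{-3/2}\big)\Big)
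\]
(Theorem~\ref{thm:1}). Here $H$ is the horizon, $d$ and $p$ are the transition and reward dimensions, and $L$ bounds the reward coefficients. For $p=d$, the leading term $\sqrt{H^4d^3K}$ is that of the non-private bound in~\cite{cassel}. The main new step is a correction within each batch whose gain cancels the cost of batching.
\item He asks whether arbitrary bounded rewards admit JDP regret that is sublinear in $K$ and free of the number of states. For rewards fixed in advance, Algorithm~\ref{alg:2} has regret $\tO(d^3H^4\sqrt K/\epsilon)$ (Theorem~\ref{thm:2}). For $\delta\le\epsilon/\sqrt K$, every JDP learner has worst-case regret $\Omega(\min\{K,\sqrt K/\epsilon\})$ (Theorem~\ref{thm:3}).
\end{enumerate}

\subsection{Related Work}

The closest work is He~\cite{he26}, which privatizes the batched method of Zhong and Zhang~\cite{zhong}. Bai et al.~\cite{bai} treat tabular MDPs with an oblivious adversary. For fixed rewards, Luyo et al.~\cite{luyo} obtain $\tO(K^{3/5})$ regret under JDP in linear MDPs. He and Zhou~\cite{hezhou} extend this rate to general function approximation, and report gaps in earlier $\sqrt K$ claims based on rare policy switching. We know of no earlier $\sqrt K$ bound with an additive privacy cost for adversarial linear MDPs. Appendix~\ref{app:related} credits the techniques that we use.

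\section{Preliminaries}

\subsection{Linear MDPs with adversarial rewards}

We use the model of~\cite{he26}. The state space $\cS$ and action space $\cA$ are finite, of sizes $S$ and $A\ge2$. Each of $K$ episodes starts at a fixed state $x_1$ and has $H$ stages. The unknown kernels $\mathcal P_h$ are the same in all episodes, and $(\PP_hV)(x,a)=\sum_{x'}\mathcal P_h(x'\mid x,a)V(x')$.

\begin{definition}[Linear MDP~\cite{jin}]\label{def:mdp}
There is a known $\phi:\cS\times\cA\to\R^d$ with $\|\phi\|_2\le1$ such that $\mathcal P_h(x'\mid x,a)=\phi(x,a)^\top\mu_h(x')$. Moreover, $\|\sum_{x'}\mu_h(x')V(x')\|_2\le\sqrt d$ for all $V:\cS\to[0,1]$.
\end{definition}

\begin{definition}[Adaptive linear rewards]\label{def:lin}
There is a known $\psi:\cS\times\cA\to\R^p$ with $\|\psi\|_2\le1$. Before episode $k$, the adversary picks $\theta_h^k$ with $\|\theta_h^k\|_2\le L$ such that $r_h^k=\psi^\top\theta_h^k$ takes values in $[0,1]$.
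\end{definition}

\textbf{Interaction.} In episode $k$ the learner executes a Markov policy $\pi^{(k)}$ and sees the trajectory $(x_h^k,a_h^k)_h$. Afterwards it sees the entire reward function $r^k$. In the linear case we take $\theta_h^k$ to be the minimum-norm coefficient vector. We write $\phi_h^k=\phi(x_h^k,a_h^k)$.

\textbf{Values and regret.} For real-valued functions $f=(f_h)_{h\le H}$, let $v(\pi,f)=\E_\pi\sum_hf_h(x_h,a_h)$. Let $Q_h^{\pi,f}$ be the action-value function of $\pi$ under reward $f$. The advantage is $\Adv_h^{\pi,f}=Q_h^{\pi,f}-\ip{\pi_h}{Q_h^{\pi,f}}$, where $\ip\cdot\cdot$ sums over actions at each state. The regret is
\[
\reg(K)=\max_\pi\sum_{k=1}^K\big(v(\pi,r^k)-v(\pi^{(k)},r^k)\big),
\]
and $\pi^\star$ denotes a maximizer.

\subsection{Differential privacy}\label{sec:dp}

The record of user $k$ specifies her state responses to every action history. It also specifies a rule that selects her rewards from the public transcript so far and the adversary's independent seed. Two record sequences are $i$-neighbors if only record $i$ differs. Let $\mathcal M_{-i}$ consist of the public transcript, the final policy, and the actions of all users other than $i$.

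\begin{definition}[JDP]
A learner is $(\epsilon,\delta)$-JDP if, for every seed, every $i$, all $i$-neighbors $U,U'$ and every event $\mathcal E$,
$\Pr(\mathcal M_{-i}(U)\in\mathcal E)\le e^\epsilon\Pr(\mathcal M_{-i}(U')\in\mathcal E)+\delta$.
\end{definition}

Privacy must hold for all records, whether or not they come from a linear MDP. Throughout, $\epsilon,\delta,\gamma\in(0,1)$, where $\gamma$ is the failure probability, and
\begin{gather*}
\iota=\log\frac{100KHdpA(1+L)}{\epsilon\delta\gamma},\qquad \epsilon_0=\frac{\epsilon}{4\sqrt{\log(4/\delta)}},\qquad D=d^2+p,\\
\beta=c_0\sqrt{D\iota},\qquad \bar L=\max\{1,L\sqrt p\},\qquad C_h=4(H-h+1).
\end{gather*}
For arbitrary rewards, set $p=L=1$ in these formulas. The absolute constants $c_0,c_1\ge1$ are fixed in Appendix~\ref{app:1}. The notation $\tO$ hides absolute constants and powers of $\iota$, and nothing that depends on $S$.

\section{Private Policy Optimization with Adversarial Rewards}

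Both algorithms use $M=\lfloor K/B\rfloor$ batches of $B$ episodes and play uniformly in the leftover episodes. Consecutive batches are grouped into \emph{epochs}. We first describe the regression routine that they share.

\textbf{Private covariance matrices.} During an epoch, stage $h$ holds a fixed matrix $\Lambda_h\succ0$, initially $I$. Let $u_h(x,a)=\|\phi(x,a)\|_{\Lambda_h^{-1}}$. Given a threshold $\kappa$, episode $k$ receives the weight
\[
\omega_h^k=\min\{1,\kappa/u_h(x_h^k,a_h^k)\},
\]
which is never revised. The learner keeps $\Sigma_h=I+\sum_k\omega_h^k\phi_h^k(\phi_h^k)^\top$, summed over completed episodes. After every batch it runs the \emph{epoch test}. For each $h$ it forms
\[
\widehat\Sigma_h=\Sigma_h+\Lambda_h^{1/2}E\Lambda_h^{1/2},
\]
where $E$ is a fresh symmetric matrix whose upper-triangular entries are independent $\mathcal N(0,\sigma_E^2)$, with $\sigma_E=1/(4c_1\sqrt{d\iota})$. If $\widehat\Sigma_h\not\preceq8\Lambda_h$ for some $h$, a new epoch begins with $\Lambda_h\gets\widehat\Sigma_h$ for all $h$. If one of these matrices is not positive definite, the learner stops releasing statistics and plays uniformly from then on.

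\textbf{Private regression.} Given $f:\cS\to\R$, clip it to $[-1,1]$ and define
\begin{align*}
\LS_h[f]&=\arg\min_{\|w\|_2\le\beta}\ \frac12\sum_k\omega_h^k\big((\phi_h^k)^\top w-f(x_{h+1}^k)\big)^2+\frac12\|w\|_2^2,\\
\tLS_h[f]&=\LS_h[f]+\sigma\Lambda_h^{-1/2}\xi.
\end{align*}
The sum runs over the episodes before the current epoch. Each call draws a fresh $\xi\sim\mathcal N(0,I_d)$.

\subsection{Adaptive linear rewards}

\begin{algorithm}[ht]
\caption{Private Policy Optimization with Within-Batch Correction}\label{alg:1}
\begin{algorithmic}[1]
\FOR{batch $m=1,\dots,M$}
\STATE If $m$ opens an epoch, reset $\bar\pi^m$ to uniform and set $b_h=\min\{1,4H\beta u_h\}$ for all $h$.
\STATE For $l\in[H]$ and $s\in[p]$, set $\widehat\Psi_{l,l,s}=\psi_s$ and, for $h=l-1,\dots,1$,\\
\quad $\widehat\Psi_{h,l,s}=\clip_{[-1,1]}\big(\phi^\top\tLS_h[\ip{\bar\pi^m_{h+1}}{\widehat\Psi_{h+1,l,s}}]\big)$.
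\FOR{episode $k$ in batch $m$}
\STATE Draw $h_k$ uniformly from $[H]$. Execute $\pi^{(k)}$, which equals $\bar\pi^m$ except that, at $h=h_k$,\\
\quad $\pi_h^{(k)}=\bar\pi_h^m\cdot\big(1+\frac{16\alpha H}{B}\sum_{\tau<k,\ \tau\text{ in batch }m}\widehat\Adv_h^\tau\big)$.
\STATE Observe $\theta^k$. For all $h$, set\\
\quad $\widehat Q_h^k=\clip_{[0,H]}\big(\sum_{l\ge h}\sum_s\widehat\Psi_{h,l,s}\theta^k_{l,s}\big)$ and $\widehat\Adv_h^k=\widehat Q_h^k-\ip{\bar\pi_h^m}{\widehat Q_h^k}$.
\ENDFOR
\STATE For all $h$, set $\widetilde\theta_h^m=\frac1B\sum_{k\text{ in batch }m}\theta_h^k+\zeta_h^m$ with $\zeta_h^m\sim\mathcal N(0,\sigma_\theta^2I_p)$, and $\widetilde r_h^m=\psi^\top\widetilde\theta_h^m$.
\FOR{$h=H,\dots,1$, starting from $V^m_{H+1}=0$}
\STATE $w_h^m=4H\,\tLS_h[V^m_{h+1}/(4H)]$.
\STATE $Q_h^m=\widetilde r_h^m+(1-b_h^2)(\phi^\top w_h^m+b_h)+b_h^2C_{h+1}$.
\STATE $V_h^m=\frac1\alpha\log\ip{\bar\pi_h^m}{e^{\alpha Q_h^m}}$ and $\bar\pi_h^{m+1}=\bar\pi_h^m e^{\alpha(Q_h^m-V_h^m)}$.
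\ENDFOR
\STATE Run the epoch test.
\ENDFOR
\STATE Return the last base policy $\bar\pi^{M+1}$.
\end{algorithmic}
\end{algorithm}

\textbf{Policy improvement.} Algorithm~\ref{alg:1} publishes every $\widehat\Sigma_h$, every output of $\tLS_h$ and every $\widetilde\theta_h^m$ as soon as it is formed. The \emph{base policy} $\bar\pi^m$ is a function of these releases. It is updated once per batch by an optimistic soft Bellman backup. The factor $1-b_h^2$ keeps the values bounded without clipping $Q_h^m$.

\textbf{Within-batch correction.} The function $\widehat\Psi_{h,l,s}$ estimates the successor feature
\[
\Psi_{h,l,s}(x,a)=\E_{\bar\pi^m}[\psi_s(x_l,a_l)\mid x_h=x,a_h=a].
\]
With it, the learner can estimate the advantage for each new reward without returning to the old trajectories. At one random stage, the executed policy is tilted toward the advantages accumulated in the current batch. The tilt uses the exact rewards and stays with the learner. Users receive only sampled actions.

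\textbf{Parameters.} We set
\begin{equation}\label{eq:par1}
\begin{gathered}
B=\Big\lceil\frac{\sqrt K}{H^2\bar L}+\frac{8\bar L\sqrt{H\iota}}{\epsilon_0}\Big\rceil,\qquad
\alpha=\frac{\min\{1/\bar L,\ \epsilon_0\sqrt B\}}{80H^2},\\
\kappa=\frac{\epsilon_0}{128c_1H\sqrt{dpM\iota}},\qquad
\sigma=\frac{\beta}{8\sqrt{d\iota}},\qquad
\sigma_\theta=\frac{2L\sqrt H}{B\epsilon_0}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:1}
Under Definitions~\ref{def:mdp} and~\ref{def:lin}, Algorithm~\ref{alg:1} with parameters~\eqref{eq:par1} is $(\epsilon,\delta)$-JDP. With probability at least $1-\gamma$,
\[
\reg(K)\le\tO\Big(H^2\sqrt{d(d^2+p)K}+\mathsf C\Big(\frac{K^{1/4}}{\epsilon}+\frac1{\epsilon^{3/2}}\Big)\Big),\qquad \mathsf C=H^5d^{3/2}(d^2+p)\bar L^{7/2}.
\]
In particular, $\reg(K)\le\tO\big(H^2\sqrt{d(d^2+p)K}+\mathsf C^2/\epsilon^2\big)$. The regret bound holds even if the adversary sees all past trajectories and all randomness drawn before the current episode.
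\end{theorem}

\subsection{Arbitrary bounded rewards}

Now let $r_h^k:\cS\times\cA\to[0,1]$ be arbitrary functions fixed before the interaction. We run $J=\lfloor\log_2M\rfloor+2$ copies of the regression routine on the same trajectories, with parameters $(\kappa_j,\sigma_j)$. The copies share their epochs: when the test of any copy fires, all matrices $\Lambda_{j,h}$ are replaced.

Each epoch is divided into \emph{phases} $j=1,2,\dots$ of lengths $n_j=2^{j-1}B$, the last of which may be cut short. Only phases $j\le J-1$ can occur. Set
\begin{equation}\label{eq:par2}
\begin{gathered}
B=\Big\lceil\frac{2c_1\sqrt{K\iota}}{\epsilon_0}\Big\rceil,\quad
\alpha=\frac{\epsilon_0}{2\sqrt{KH}},\quad
\kappa_j=\frac1{23H\beta\sqrt{n_j}},\quad
\sigma_j=\frac1{\epsilon_0}\sqrt{\frac K{Hn_j}},\\
\beta_j=20H(\beta+4\sigma_j\sqrt{d\iota}),\qquad b_{j,h}=\min\{1,\beta_ju_{j,h}\}.
\end{gathered}
\end{equation}
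For a function $G$ on $\cS\times\cA$, write $(\lse G)(x)=\frac1\alpha\log\big(\frac1A\sum_ae^{\alpha G(x,a)}\big)$.

\begin{algorithm}[ht]
\caption{Private Policy Optimization with Arbitrary Rewards}\label{alg:2}
\begin{algorithmic}[1]
\FOR{episode $k=1,\dots,MB$}
\STATE Let $j$ be the current phase and $n$ the number of its completed episodes. Set $W_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE $w_h=5Hn_j\,\tLS_{j,h}[W_{h+1}/(5Hn_j)]$.
\STATE $G_h=\sum_{\tau=k-n}^{k-1}r_h^\tau+nb_{j+1,h}+(1-b_{j,h}^2)\big(\phi^\top w_h+(n-\frac{n_j}4)b_{j,h}\big)+nb_{j,h}^2C_{h+1}$.
\STATE $W_h=\lse G_h$ and $\pi_h^{(k)}\propto e^{\alpha G_h}$.
\ENDFOR
\STATE Execute $\pi^{(k)}$ and observe $r^k$. If a batch has ended, run the epoch test.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} evaluates the reward tables only at visited states. It outputs only actions, and formally returns the uniform policy.

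\begin{theorem}\label{thm:2}
Algorithm~\ref{alg:2} with parameters~\eqref{eq:par2} is $(\epsilon,\delta)$-JDP. Under Definition~\ref{def:mdp}, for every fixed sequence of rewards with values in $[0,1]$, with probability at least $1-\gamma$,
\[
\reg(K)\le\tO\big(d^3H^4\sqrt K/\epsilon\big).
\]
\end{theorem}

\begin{theorem}\label{thm:3}
Let $\delta\le\epsilon/\sqrt K$. There is a linear MDP with $d=1$, $H=A=2$ and $S=K+1$ on which every $(\epsilon,\delta)$-JDP learner has, for some fixed reward sequence,
\[
\E\,\reg(K)\ge\min\{K/8,\ \sqrt K/(112\epsilon)\}.
\]
\end{theorem}

\section{Proof Sketch}

We sketch Theorem~\ref{thm:1}. Appendices~\ref{app:1}--\ref{app:3} contain the full proofs.

\textbf{Privacy analysis.} The executed policy is not a function of the transcript, so the usual billboard argument does not apply. We instead compose the Gaussian releases together with the actions of the other users. The weights limit the effect of one trajectory on a regression to $\mathcal O(\kappa\beta)$ in the $\Lambda_h$-norm. One reward enters one batch average. It also affects at most $B$ sampled actions, changing each log-probability by $\mathcal O(\alpha H^2/B)$. These actions are therefore private without added noise.

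\textbf{Regret analysis.} Let $\ip f{f'}_\pi=\sum_h\E_\pi[\Adv_h^{\pi,f}\Adv_h^{\pi,f'}]$, with seminorm $\|\cdot\|_\pi$. Consider a batch with base policy $\pi$ and average reward $\bar r$. Apart from estimation and noise terms, the soft backup pays $BH\log A/\alpha$ per epoch and
\[
8\alpha B\|\bar r\|_\pi^2
\]
per batch. Balancing these two costs would give $\sqrt{BK}$. However, the second is an expectation under the learner's own policy, so the learner can earn it back. With exact advantages, the correction increases the value collected in the batch by
\[
\frac{16\alpha}B\sum_{\tau<k}\ip{r^\tau}{r^k}_\pi=8\alpha B\|\bar r\|_\pi^2-\frac{8\alpha}B\sum_k\|r^k\|_\pi^2 .
\]
Only $8\alpha H^2$ per batch remains. Suppressing $d,p,H,L$ and logarithms, the regret is
\[
\sqrt K+\frac B\alpha+\alpha M+\frac{\sqrt M}\epsilon+\frac{\alpha K}{B^2\epsilon^2},
\]
subject to $\alpha\lesssim\min\{1,\epsilon\sqrt B\}$ and $B\gtrsim1/\epsilon$. Taking $B\asymp\sqrt K+1/\epsilon$ gives the theorem.

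\begin{remark}[Comparison]
The bound of~\cite{he26} is nontrivial only for $\epsilon\gtrsim K^{-1/2}$. In that range ours is $\tO(\sqrt K+K^{1/4}/\epsilon)$, which is also of smaller order than $\sqrt{K/\epsilon}$ whenever $K^{-1/2}\ll\epsilon\ll1$. These comparisons hold for fixed $d,p,H,L$. Our lower-order terms carry higher powers of these parameters than those of~\cite{he26}.
\end{remark}

\begin{remark}[Arbitrary rewards]
In Algorithm~\ref{alg:2}, the map $\lse$ is non-expansive. Given $w_h$, one reward table therefore changes $W_h$ by at most one, however many entries it has. The regression noise is fresh in each episode, so the analysis can hold it fixed and treat it as a change of the initial policy. The extra bonus $b_{j+1,h}$ pays for this change one phase in advance.
\end{remark}

\section{Conclusion}

With adaptive linear rewards, JDP adds a term independent of $K$, up to logarithms, to the optimal $\sqrt K$ regret. With arbitrary rewards fixed in advance, the dependence on the number of states can be removed, but the factor $1/\epsilon$ in front of $\sqrt K$ is then necessary.

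\section{Open Problem}

Algorithm~\ref{alg:2} publishes no transcript, so the adversary of Section~\ref{sec:dp} is oblivious to it once the seed is fixed. Our regret proof does not cover arbitrary rewards that react to the learner's behavior, because such rewards could overfit the stored next states.

\emph{Is $\tO(\sqrt K/\epsilon)$ regret, independent of $S$, achievable by a JDP learner when arbitrary rewards may depend on its past actions?}

\appendix

\section{Detailed Related Work}\label{app:related}

\textbf{Policy optimization.} Freezing the bonus within an epoch, restarting the policy and shrinking uncertain features follow Cassel and Rosenberg~\cite{cassel}, who build on~\cite{sherman}. Soft backups are mirror descent or dual averaging with a conditional-entropy regularizer~\cite{neu}. Successor features are standard in transfer learning~\cite{barreto}. Analyzing fresh noise as though it had been drawn once comes from follow-the-perturbed-leader~\cite{kv}.

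\textbf{Private regression.} Our weights are the uncertainty weights of corruption-robust learning~\cite{hzzg,ye}. Chen et al.~\cite{chen} use weighted regression to obtain an additive privacy cost in stochastic linear contextual bandits; see also Zhou~\cite{zhou}. Perturbing a regularized minimizer is the method of~\cite{cms}.

\textbf{Private online learning.} That sampling from slowly changing exponential weights is private is classical~\cite[Chapter~11]{dr}. Agarwal and Singh~\cite{agarwal} obtain an additive privacy cost in expectation for online linear optimization. Lower bounds for experts against adaptive adversaries appear in~\cite{asi,liye}. Our lower bound uses fingerprinting~\cite{buv,dssuv}, which Luu~\cite{luu} has also applied under JDP. Our composition argument is that of R\'enyi filters~\cite{fz}.

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

In both algorithms the leftover episodes cost at most $BH$. This also settles the case $M=0$, so assume $M\ge1$. We use four standard facts.
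\begin{itemize}
\item[(F1)] A standard Gaussian vector in $\R^n$ has norm at most $4\sqrt{n\iota}$ with probability at least $1-e^{-3\iota}$. With the same probability, a symmetric $d\times d$ matrix with independent standard Gaussian upper-triangular entries has operator norm at most $c_1\sqrt{d\iota}$~\cite[Corollary~4.4.8]{vershynin}. This defines $c_1$.
\item[(F2)] Let $y_k\in\R^d$ be predictable, let $\eta_k$ be conditionally centered and $1$-sub-Gaussian, and let $\Sigma_t=I+\sum_{k\le t}y_ky_k^\top$. With probability at least $1-\gamma'$, for all $t$, $\|\sum_{k\le t}y_k\eta_k\|^2_{\Sigma_t^{-1}}\le\log\det\Sigma_t+2\log(1/\gamma')$~\cite[Theorem~1]{abbasi}.
\item[(F3)] Let $X_1,\dots,X_K\in[0,R]$ be adapted, with conditional means $\bar X_k$. Each of the bounds $\sum\bar X_k\le\sum X_k+R\sqrt{2K\iota}$ and $\sum\bar X_k\le2\sum X_k+2R\iota$ holds with probability at least $1-e^{-\iota}$. The first is Azuma's inequality. The second holds because $\exp(\sum(\bar X_k/2-X_k)/R)$ is a supermartingale.
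\item[(F4)] Say that a pair of distributions has \emph{cost} $\rho$ if its R\'enyi divergence of each order $\lambda>1$ is at most $\lambda\rho$. Gaussians with covariance $\sigma^2I$ and means at distance $\Delta$ have cost $\Delta^2/(2\sigma^2)$. Distributions whose log-likelihood ratio is at most $\Delta$ in absolute value have cost $\Delta^2/2$~\cite{bun}.
\end{itemize}

\subsection{Lemmas shared by both algorithms}

This subsection allows $J$ copies of the regression routine, with $J=1$ for Algorithm~\ref{alg:1}. We omit the copy index. Let $\Sigma_h^\circ$ be the value of $\Sigma_h$ at the start of the current epoch. Let $\mathcal E_0$ be the event that all noise matrices satisfy $\|E\|_{\rm op}\le1/4$. There are at most $MHJ\le2K^2H$ of them, so (F1) gives $\Pr(\mathcal E_0^c)\le\min\{\delta,\gamma\}/10$ for every input.

\begin{lemma}[Epochs and bonuses]\label{lem:design}
Let $\ell=18d\log(1+K)$. On $\mathcal E_0$ the following hold.
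\begin{enumerate}
\item[(a)] Every test matrix satisfies $\frac12\Sigma_h\preceq\widehat\Sigma_h\preceq2\Sigma_h$. Hence $\frac12\Sigma_h^\circ\preceq\Lambda_h\preceq2\Sigma_h^\circ$.
\item[(b)] The number of epochs is $N\le1+JdH\log_2(1+K)$.
\item[(c)] Let $b_h=\min\{1,\bar\beta u_h\}$ for a fixed $\bar\beta>0$. Let $\mathcal I$ be a set of episodes, none in the last batch of an epoch. Then
\[
\sum_{k\in\mathcal I}b_h(x_h^k,a_h^k)\le\bar\beta\big(\sqrt{|\mathcal I|\ell}+\ell/\kappa\big),\qquad
\sum_{k\in\mathcal I}b_h(x_h^k,a_h^k)^2\le\bar\beta^2\ell+\bar\beta\ell/\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction, $\Lambda_h\preceq2\Sigma_h^\circ\preceq2\Sigma_h$. Therefore $\pm\Lambda_h^{1/2}E\Lambda_h^{1/2}\preceq\frac12\Sigma_h$.

(b) When a test fires, some vector $y$ satisfies
$2y^\top\Sigma_hy\ge y^\top\widehat\Sigma_hy>8y^\top\Lambda_hy\ge4y^\top\Sigma_h^\circ y$.
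Since $\Sigma_h\succeq\Sigma_h^\circ$, the determinant has at least doubled. Each of the $JH$ determinants is nondecreasing and lies in $[1,(1+K)^d]$.

(c) Fix an epoch and let $\Sigma_h'$ be the value of $\Sigma_h$ just before its last batch. Either $\Sigma_h'=\Sigma_h^\circ$, or the preceding test did not fire and $\Sigma_h'\preceq16\Lambda_h\preceq32\Sigma_h^\circ$. Since $t-1\le9\log t$ on $[1,32]$, the episodes of this epoch before its last batch satisfy
\[
\sum\omega u^2=\operatorname{tr}\big(\Lambda_h^{-1}(\Sigma_h'-\Sigma_h^\circ)\big)\le2\operatorname{tr}\big((\Sigma_h^\circ)^{-1}\Sigma_h'-I\big)\le18\log\frac{\det\Sigma_h'}{\det\Sigma_h^\circ}.
\]
Summing over epochs gives $\sum_{\mathcal I}\omega u^2\le\ell$. If $\omega=1$, then $b\le\bar\beta\sqrt{\omega u^2}$. Otherwise $b^2\le b\le\bar\beta u=\bar\beta\omega u^2/\kappa$. Both claims follow, the first by Cauchy--Schwarz.
\end{proof}

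We next set up the privacy analysis. Fix $i$-neighbors $U,U'$, the adversary's seed, the stage indices $h_k$, and the random bits that sample user $i$'s actions. It suffices to prove the JDP inequality for each such choice and then average.

Let $O$ list, in order of generation, all noisy statistics and all actions of users other than $i$. Then $\mathcal M_{-i}$ is a function of $O$. Under either input, a prefix of $O$ determines everything computed so far. Given the same prefix, each user $k\ne i$ has the same trajectory, weights and rewards under both inputs, and the matrices $\Lambda_h$ agree.

Call a prefix \emph{regular} if all its test matrices satisfy Lemma~\ref{lem:design}(a), with $\Sigma_h$ computed from $U$. The cost of an entry of $O$ is the cost of its two conditional laws given the preceding prefix.

\begin{lemma}[Privacy accounting]\label{lem:priv}
Suppose that every copy has $\kappa\le\epsilon_0/(24c_1\sqrt{dHMJ\iota})$.
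\begin{enumerate}
\item[(a)] After a regular prefix, a call to $\tLS_h$ with target $f$ under $U$ and $f'$ under $U'$ has cost at most $(16\kappa\beta+3\sqrt K\|f-f'\|_\infty)^2/(2\sigma^2)$.
\item[(b)] Suppose that along every sequence, the entries that follow regular prefixes and are not test matrices have total cost at most $3\epsilon_0^2/2$. Then the algorithm is $(\epsilon,\delta)$-JDP.
\end{enumerate}
\end{lemma}

\begin{proof}
After a regular prefix, $\Lambda_h\succeq I/2$. Since $\Sigma_h$ is nondecreasing, $\Lambda_h$ also dominates one quarter of each of its earlier values. Thus, under either input, the weight and feature of user $i$ satisfy
\begin{equation}\label{eq:lev}
\omega\|\phi\|_{\Lambda_h^{-1}}\le2\kappa,\qquad \omega\|\phi\|^2_{\Lambda_h^{-1}}\le3\kappa .
\end{equation}

(a) Let $F,F'$ be the two objectives and $w,w'$ their minimizers. The Hessian of $F$ is $\Sigma_h^\circ\succeq\Lambda_h/2$. Adding the two first-order optimality conditions gives
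\[
\tfrac12\|w-w'\|_{\Lambda_h}^2\le\|w-w'\|^2_{\Sigma_h^\circ}\le\big(\nabla F(w')-\nabla F'(w')\big)^\top(w'-w).
\]
Hence $\|w-w'\|_{\Lambda_h}\le2\|\nabla F(w')-\nabla F'(w')\|_{\Lambda_h^{-1}}$. Residuals are at most $\beta+1\le2\beta$ in absolute value, so by~\eqref{eq:lev} the two versions of user $i$ contribute at most $8\kappa\beta$ to the last norm. For any scalars $t_k$, indexed by a subset of the regression data,
\begin{equation}\label{eq:proj}
\Big\|\sum_k\omega_h^k\phi_h^kt_k\Big\|_{(\Sigma_h^\circ)^{-1}}\le\Big(\sum_k\omega_h^kt_k^2\Big)^{1/2}.
\end{equation}
The other users therefore contribute at most $\sqrt{2K}\|f-f'\|_\infty$. Apply (F4) after multiplying the output by $\Lambda_h^{1/2}$.

(b) By~\eqref{eq:lev}, the two values of $\Lambda_h^{-1/2}\Sigma_h\Lambda_h^{-1/2}$ differ by at most $6\kappa$ in Frobenius norm. Each test matrix thus costs at most $(6\kappa)^2/(2\sigma_E^2)\le\epsilon_0^2/(2MHJ)$.

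Stop $O$ just after its first irregular entry, if there is one. The costs $\rho_t$ of the stopped sequence depend only on the preceding entries and sum to at most $\rho=2\epsilon_0^2$. Let $Z_t$ be the conditional log-likelihood ratio of entry $t$. For every $\lambda>1$, the process $\exp\sum_t\big((\lambda-1)Z_t-\lambda(\lambda-1)\rho_t\big)$ is a supermartingale under $U$. Markov's inequality, optimized over $\lambda$, gives
\[
\sum_tZ_t\le\rho+2\sqrt{\rho\log(2/\delta)}\le\epsilon
\]
with probability at least $1-\delta/2$. Under $U$, the whole sequence is regular on $\mathcal E_0$. Hence, for every event $\mathcal E$,
\[
\Pr_U(O\in\mathcal E)\le\Pr_U(O\in\mathcal E,\ O\text{ regular})+\delta/2\le e^\epsilon\Pr_{U'}(O\in\mathcal E)+\delta.\qedhere
\]
\end{proof}

For concentration we need a fixed class that contains all regression targets. A \emph{score} is a function
\[
G=R+s_0b'+(1-b^2)(\phi^\top w+s_1b)+s_2b^2,
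\]
where $b=\min\{1,\|Y\phi\|_2\}$ and $b'=\min\{1,\|Y'\phi\|_2\}$ for $d\times d$ matrices $Y,Y'$. For Algorithm~\ref{alg:1}, $R=\psi^\top\theta$. For Algorithm~\ref{alg:2}, $R$ is a sum of the fixed rewards of one stage over an interval of episodes, possibly empty. All scalar, vector and matrix parameters have Euclidean norm at most $\Xi=c_0e^{10\iota}$.

Let $\cF$ consist of the following functions, clipped to $[-1,1]$:
\begin{itemize}
\item $s(\lse G-\lse G')$, for scores $G,G'$ and $s\in[0,1]$;
\item for Algorithm~\ref{alg:1}, also $\ip{\pi_G}g$, where $\pi_G\propto e^{\alpha G}$, and $g$ is either a coordinate of $\psi$ or $\clip_{[-1,1]}(\phi^\top y)$ with $\|y\|_2\le\Xi$.
\end{itemize}

\begin{lemma}[Confidence]\label{lem:conf}
If $c_0$ is large enough, there is an event $\mathcal E_1\subseteq\mathcal E_0$ of probability at least $1-\gamma/5$ on which, for all epochs, copies, stages and $f\in\cF$,
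\[
\LS_h[f]=(\Sigma_h^\circ)^{-1}\sum_k\omega_h^k\phi_h^kf(x_{h+1}^k),\qquad
|\phi^\top\LS_h[f]-\PP_hf|\le\tfrac12\beta u_h .
\]
\end{lemma}

\begin{proof}
The map $\lse$ is $1$-Lipschitz in the supremum norm. The map $G\mapsto\pi_G$ is $2\alpha$-Lipschitz into $\ell_1$, and $\alpha\le1$. So, up to a discrete choice among $e^{\mathcal O(\iota)}$ options, members of $\cF$ depend on $\mathcal O(D)$ parameters bounded by $\Xi$, with Lipschitz constant polynomial in $\Xi$. Thus $\cF$ has a $1/K$-net in the supremum norm of log-size $\mathcal O(D(\iota+\log c_0))$.

Apply (F2) to each net function, stage and copy, with $y_k=\sqrt{\omega_h^k}\,\phi_h^k$ and $\eta_k=\sqrt{\omega_h^k}\,\big(f(x_{h+1}^k)-\PP_hf(x_h^k,a_h^k)\big)$. This is valid because the weight is determined before $x_{h+1}^k$ is drawn. Take a union bound with total failure probability $\gamma/10$. By~\eqref{eq:proj}, passing from the net to all of $\cF$ adds at most $2$ to the norm.

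Write $\PP_hf=\phi^\top w^*$, where $\|w^*\|_2\le2\sqrt d$. The unconstrained minimizer $w^{\rm u}$ satisfies $\Sigma_h^\circ(w^{\rm u}-w^*)=\sum_ky_k\eta_k-w^*$. For large $c_0$,
\[
\|w^{\rm u}-w^*\|_{\Sigma_h^\circ}\le\mathcal O\big(\sqrt{D(\iota+\log c_0)}\big)+2+2\sqrt d\le\beta/4 .
\]
Then $\|w^{\rm u}\|_2\le2\sqrt d+\beta/4\le\beta$, so $\LS_h[f]=w^{\rm u}$. Finally, $\|\phi\|_{(\Sigma_h^\circ)^{-1}}\le\sqrt2u_h$ on $\mathcal E_0$.
\end{proof}

\begin{lemma}[Optimistic soft backup]\label{lem:backup}
Let $\widetilde r_h$ take values in $[-1,2]$ and $b_h$ in $[0,1]$. For a policy $\pi$, let
\[
Q_h=\widetilde r_h+(1-b_h^2)(\phi^\top w_h+b_h)+b_h^2C_{h+1},\qquad V_h=\tfrac1\alpha\log\ip{\pi_h}{e^{\alpha Q_h}} .
\]
Suppose that $|V_{h+1}|\le C_{h+1}$, and that $|\phi^\top w_h-\PP_hV_{h+1}|\le b_h$ wherever $b_h<1$. Define $e_h=Q_h-\widetilde r_h-\PP_hV_{h+1}$ and $g_h=V_h-\ip{\pi_h}{Q_h}$. Then
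\[
|Q_h|,|V_h|\le C_h,\qquad 0\le e_h\le\bar e_h:=2b_h+8Hb_h^2,\qquad 0\le g_h\le8\alpha H^2 .
\]
If $\alpha\le1/(8H)$, then also $g_h\le\alpha\operatorname{Var}_{a\sim\pi_h}Q_h$. If the hypotheses hold at all stages, with $V_{H+1}=0$, then
\begin{align}
v(\pi^\star,\widetilde r)&\le V_1(x_1)+v(\pi^\star,Q-V),\label{eq:opt}\\
V_1(x_1)&=v(\pi,\widetilde r)+v(\pi,g)+v(\pi,e).\label{eq:own}
\end{align}
\end{lemma}

\begin{proof}
We have $e_h=(1-b_h^2)(\phi^\top w_h+b_h-\PP_hV_{h+1})+b_h^2(C_{h+1}-\PP_hV_{h+1})$. The two summands lie in $[0,2b_h]$ and $[0,8Hb_h^2]$. Next, $Q_h\ge-1-C_{h+1}$ because $e_h\ge0$, and
\[
Q_h\le2+(1-b_h^2)(C_{h+1}+2)+b_h^2C_{h+1}\le C_h.
\]
The value $V_h$ lies between the extreme values of $Q_h$.

The bounds $0\le g_h\le8\alpha H^2$ are Jensen's inequality and Hoeffding's lemma. The variance bound follows from $e^t\le1+t+t^2$ for $|t|\le1$. Finally, telescoping gives $v(\pi',\widetilde r)=V_1(x_1)+v(\pi',Q-V-e)$ for every policy $\pi'$. Take $\pi'=\pi^\star$ and $\pi'=\pi$.
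\end{proof}

\subsection{Privacy of Algorithm~\ref{alg:1}}

The threshold in~\eqref{eq:par1} meets the condition of Lemma~\ref{lem:priv}. We show that each of the three remaining kinds of entries costs at most $\epsilon_0^2/2$ in total.

\emph{Regressions.} There are at most $H+pH(H-1)/2\le pH^2$ calls per batch. Their targets are functions of earlier releases, so $f=f'$. The total cost is at most $MpH^2(16\kappa\beta)^2/(2\sigma^2)\le\epsilon_0^2/2$.

\emph{Reward averages.} Given the prefix, only the $H$ averages of user $i$'s batch can differ, each by at most $2L/B$. They cost at most $H(2L/B)^2/(2\sigma_\theta^2)=\epsilon_0^2/2$.

\emph{Actions.} The estimates $\widehat\Adv_h^\tau$ are centered under $\bar\pi_h^m$ and bounded by $H$. So the correction factor lies in $[4/5,6/5]$, and $\pi^{(k)}$ is a policy. The action law of user $k$ can differ only if she follows $i$ in the same batch, and only at stage $h_k$. There the factor changes by at most $32\alpha H^2/B$, so its logarithm changes by at most $40\alpha H^2/B\le\epsilon_0/\sqrt B$. There are at most $B$ such actions, and they cost at most $\epsilon_0^2/2$ by (F4).

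Lemma~\ref{lem:priv}(b) now gives $(\epsilon,\delta)$-JDP.

\subsection{Regret of Algorithm~\ref{alg:1}}

Let $\bar\zeta=4\sigma_\theta\sqrt{p\iota}$. The choice of $B$ ensures $\bar\zeta\le1$. Let $\bar r^m$ be the average reward of batch $m$, and let $z^m=\widetilde r^m-\bar r^m$. We work on $\mathcal E_1$ and on the event that
\[
\|\xi\|_2\le4\sqrt{d\iota}\ \text{ in every call},\qquad \|\zeta_h^m\|_2\le\bar\zeta,\qquad \Big\|\sum_m\zeta_h^m\Big\|_2\le\sqrt M\bar\zeta
\]
for all $h$ and $m$. By (F1), the latter event fails with probability at most $\gamma/10$. On it, $\widetilde r_h^m\in[-1,2]$.

Since $b_h$ is fixed within an epoch, every partial sum $G$ of the functions $Q_h^m$ in that epoch is a score. Indeed, $\|\widetilde\theta_h^m\|_2\le L+1$, $\|w_h^m\|_2\le8H\beta$ and $\Lambda_h\succeq I/2$, so its parameters are bounded by $\Xi$. If $G$ is the sum over the batches before $m$, then $\bar\pi_h^m=\pi_G$ and $V_h^m=\lse(G+Q_h^m)-\lse G$. Thus every clipped target $f$ lies in $\cF$. Lemma~\ref{lem:conf} and $\sigma\|\xi\|_2\le\beta/2$ give
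\begin{equation}\label{eq:acc}
|\phi^\top\tLS_h[f]-\PP_hf|\le\beta u_h .
\end{equation}
By backward induction on $h$, the target $V_{h+1}^m/(4H)$ is not altered by clipping, and Lemma~\ref{lem:backup} applies at every stage with $\pi=\bar\pi^m$. Write $\mathsf e_m=v(\bar\pi^m,\bar e)$.

Recall the positive semidefinite bilinear form $\ip f{f'}_\pi=\sum_h\E_\pi[\Adv_h^{\pi,f}\Adv_h^{\pi,f'}]$. Reveal states and actions one at a time. The advantages $\Adv_h^{\pi,f}(x_h,a_h)$ are then among the increments of the Doob martingale of the return. Therefore
\begin{equation}\label{eq:var}
\|f\|_\pi^2\le\E_\pi\Big(\sum_hf_h(x_h,a_h)\Big)^2 .
\end{equation}

\begin{lemma}[Cost of a batch]\label{lem:cost}
With $\pi=\bar\pi^m$,
\[
V_1^m(x_1)\le v(\pi,\widetilde r^m)+8\alpha\|\bar r^m\|_\pi^2+8\alpha H^2\bar\zeta^2+2\mathsf e_m .
\]
\end{lemma}

\begin{proof}
Drop the index $m$ and set $g_{H+1}=0$. We have
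\[
Q_h=\bar r_h+z_h+e_h+\PP_hg_{h+1}+\PP_h\ip{\pi_{h+1}}{Q_{h+1}},
\]
with the last term absent for $h=H$. So $Q$ is the true action-value function of $\pi$ for the reward $f=\bar r+z+e+g'$, where $g_h'=\PP_hg_{h+1}$. Lemma~\ref{lem:backup} gives
\[
v(\pi,g)\le\alpha\|f\|_\pi^2\le4\alpha\big(\|\bar r\|_\pi^2+\|z\|_\pi^2+\|e\|_\pi^2+\|g'\|_\pi^2\big).
\]
Now use~\eqref{eq:var}, together with $0\le e_h\le10H$ and $0\le g_h'\le8\alpha H^2$:
\[
\|z\|_\pi^2\le H^2\bar\zeta^2,\qquad \|e\|_\pi^2\le10H^2\mathsf e,\qquad \|g'\|_\pi^2\le8\alpha H^3v(\pi,g).
\]
Since $32\alpha^2H^3\le1/2$ and $80\alpha H^2\le1$, rearranging yields $v(\pi,g)\le8\alpha\|\bar r\|_\pi^2+8\alpha H^2\bar\zeta^2+\mathsf e$. Substitute this into~\eqref{eq:own}.
\end{proof}

Let $\bar v_k$ be the average of $v(\pi^{(k)},r^k)$ over $h_k$. Because $r^k$ is chosen before $h_k$ is drawn, $\bar v_k$ is the conditional mean given the past and $r^k$.

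\begin{lemma}[Gain of the correction]\label{lem:gain}
With $\pi=\bar\pi^m$,
\[
\sum_{k\text{ in batch }m}\bar v_k\ge Bv(\pi,\bar r^m)+8\alpha B\|\bar r^m\|_\pi^2-8\alpha H^2-B\mathsf e_m .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:acc} and clipping,
\[
\big|\widehat\Psi_{h,l,s}-\PP_h\ip{\pi_{h+1}}{\widehat\Psi_{h+1,l,s}}\big|\le\min\{2,\beta u_h\}\le\bar e_h/(4H).
\]
The last step follows by considering $b_h<1$ and $b_h=1$ separately. Unrolling along $\pi$ gives $\E_\pi|\widehat\Psi_{h,l,s}-\Psi_{h,l,s}|\le\mathsf e_m/(4H)$.

We have $Q_h^{\pi,r^\tau}=\sum_{l\ge h}\sum_s\Psi_{h,l,s}\theta^\tau_{l,s}\in[0,H]$ and $\|\theta_l^\tau\|_1\le\bar L$. Hence $\E_\pi|\widehat Q_h^\tau-Q_h^{\pi,r^\tau}|\le\bar L\mathsf e_m/4$, and so
\begin{equation}\label{eq:adv}
\E_\pi\big|\widehat\Adv_h^\tau-\Adv_h^{\pi,r^\tau}\big|\le\bar L\mathsf e_m/2 .
\end{equation}

Replacing $\pi_h$ by $\pi_h'$ at a single stage changes the value for a reward $r$ by exactly $\E_\pi\ip{\pi_h'-\pi_h}{Q_h^{\pi,r}}$. Averaging over $h_k$, and using that $\widehat\Adv_h^\tau$ is centered,
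\[
\bar v_k-v(\pi,r^k)=\frac{16\alpha}B\sum_{\tau<k}\sum_h\E_\pi\big[\widehat\Adv_h^\tau\,\Adv_h^{\pi,r^k}\big]
\ge\frac{16\alpha}B\sum_{\tau<k}\Big(\ip{r^\tau}{r^k}_\pi-\frac{H^2\bar L\mathsf e_m}2\Big).
\]
Here $\tau$ ranges over the batch, and the inequality uses~\eqref{eq:adv} and $|\Adv_h^{\pi,r^k}|\le H$.

There are at most $B^2/2$ pairs $\tau<k$, so the error terms sum to at most $4\alpha H^2\bar LB\mathsf e_m\le B\mathsf e_m$. By bilinearity and~\eqref{eq:var},
\[
2\sum_{\tau<k}\ip{r^\tau}{r^k}_\pi=B^2\|\bar r^m\|_\pi^2-\sum_k\|r^k\|_\pi^2\ge B^2\|\bar r^m\|_\pi^2-BH^2.\qedhere
\]
\end{proof}

\begin{proof}[Remaining proof of Theorem~\ref{thm:1}]
An epoch starts from the uniform policy, and batch $m$ multiplies the policy by $e^{\alpha(Q_h^m-V_h^m)}$. The sum of $Q_h^m-V_h^m$ over an epoch is therefore at most $\log A/\alpha$ pointwise. By~\eqref{eq:opt},
\[
\sum_{k\le MB}v(\pi^\star,r^k)\le B\sum_mV_1^m(x_1)+\frac{NBH\log A}\alpha-B\sum_mv(\pi^\star,z^m).
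\]
Apply Lemmas~\ref{lem:cost} and~\ref{lem:gain}. The terms $8\alpha B\|\bar r^m\|^2_{\bar\pi^m}$ cancel, and we obtain
\begin{align*}
\sum_{k\le MB}\big(v(\pi^\star,r^k)-\bar v_k\big)\le{}&\frac{NBH\log A}\alpha+8\alpha H^2(M+K\bar\zeta^2)+3B\sum_m\mathsf e_m\\
&+B\sum_m\big(v(\bar\pi^m,z^m)-v(\pi^\star,z^m)\big).
\end{align*}

We use three further concentration bounds, each failing with probability at most $e^{-\iota}$.

First, $\bar\pi^m$ is determined before $\zeta^m$ is drawn. So $\sum_mv(\bar\pi^m,z^m)$ is sub-Gaussian with variance proxy $MH\sigma_\theta^2$, and is at most $H\sqrt M\bar\zeta$. For the comparator, $|\sum_mv(\pi^\star,z^m)|\le\sum_h\|\sum_m\zeta_h^m\|_2\le H\sqrt M\bar\zeta$, however $\pi^\star$ depends on the noise.

Second, (F3) gives $\sum_k\big(\bar v_k-v(\pi^{(k)},r^k)\big)\le H\sqrt{2K\iota}$.

Third, let $X_k=\sum_h\bar e_h(x_h^k,a_h^k)\in[0,10H^2]$. Every trajectory is at least half as likely under $\pi^{(k)}$ as under $\bar\pi^m$, so $\mathsf e_m\le2\bar X_k$. By (F3), $B\sum_m\mathsf e_m\le4\sum_kX_k+40H^2\iota$. The last batches of the epochs contribute at most $10H^2BN$ to $\sum_kX_k$. For the other batches use Lemma~\ref{lem:design}(c) with $\bar\beta=4H\beta$. This gives
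\[
B\sum_m\mathsf e_m=\tO\big(dH^3B+H^2\sqrt{dDK}+H^4dD+H^3d\sqrt D/\kappa\big).
\]

The total failure probability is below $\gamma$. Insert $N=\tO(dH)$, $\bar\zeta=\tO(\bar L\sqrt H/(B\epsilon))$, and the values of $\alpha$ and $\kappa$:
\begin{align*}
\reg(K)=\tO\Big(&H^2\sqrt{dDK}+H^4dD+dH^4\bar LB+\frac M{\bar L}+\frac{dH^4\sqrt B}\epsilon\\
&+\frac{\big(H^4d^{3/2}\sqrt{pD}+H^{3/2}\bar L\big)\sqrt M}\epsilon+\frac{H\bar L^2K}{B^{3/2}\epsilon}\Big).
\end{align*}
Our choice of $B$ gives $B\ge\sqrt K/(H^2\bar L)$ and $M\le H^2\bar L\sqrt K$. The terms after the first are then bounded as follows.
\begin{itemize}
\item The second is at most $\mathsf C$.
\item The third and fourth are $\tO(dH^2\sqrt K+dH^{9/2}\bar L^2/\epsilon)$.
\item The fifth is $\tO(dH^3K^{1/4}/\epsilon+dH^{17/4}\bar L^{1/2}\epsilon^{-3/2})$.
\item The last two are $\mathcal O\big((H^5d^{3/2}\sqrt{pD\bar L}+H^4\bar L^{7/2})K^{1/4}/\epsilon\big)$.
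\end{itemize}
This proves the first bound of the theorem. The second follows from $\mathsf CK^{1/4}/\epsilon\le\sqrt K+\mathsf C^2/\epsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

\textbf{Privacy.} We have $H\beta\ge\sqrt{dH\iota}$, $n_j\ge B$, $M\le K/B$ and $J\le2\iota$. The choice of $B$ therefore ensures the condition of Lemma~\ref{lem:priv} for every $\kappa_j$.

Although the vectors $w_h$ are unpublished, they are determined by the entries of $O$. Given the prefix, the two versions of $G_h$ differ only through $r_h^i$. Thus $G_h$ and $W_h$ differ by at most one in the later episodes of user $i$'s phase, and coincide in all other episodes.

By Lemma~\ref{lem:priv}(a) and $(s+t)^2\le2s^2+2t^2$, a regression in phase $j$ costs at most
\[
\frac{256\kappa_j^2\beta^2}{\sigma_j^2}+\chi\,\frac{9K}{25H^2n_j^2\sigma_j^2}\le\frac{\epsilon_0^2}{2KH}+\chi\,\frac{\epsilon_0^2}{2Hn_j},
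\]
where $\chi$ indicates that the current phase contains episode $i$. There are at most $KH$ regressions, and at most $Hn_j$ have $\chi=1$. So they cost at most $\epsilon_0^2$ in total. Each of the at most $KH$ actions has log-likelihood ratio at most $2\alpha$ in absolute value. The actions therefore cost at most $2KH\alpha^2=\epsilon_0^2/2$. Lemma~\ref{lem:priv}(b) applies.

\textbf{Regret.} Work on $\mathcal E_1$. For $\xi=(\xi_1,\dots,\xi_H)$, let $\pi_\xi^k$ be the policy that episode $k$ would compute from the realized history if its regression noises were $\xi$. Call $\xi$ \emph{good} if $\|\xi_h\|_2\le4\sqrt{d\iota}$ for all $h$. Write $b_j=(b_{j,h})_h$.

\begin{lemma}[One phase]\label{lem:phase}
Consider a phase with index $j$ and realized length $n'\le n_j$. For every good $\xi$, with sums over the episodes of the phase,
\begin{align*}
\sum_k\big(v(\pi^\star,r^k)-v(\pi_\xi^k,r^k)\big)\le{}&\frac{H\log A}\alpha+8\alpha H^3n'+10H\sum_kv(\pi_\xi^k,b_j+b_{j+1})\\
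&+\frac{n_j}2v(\pi^\star,b_j)-n'v(\pi^\star,b_{j+1}).
\end{align*}
\end{lemma}

\begin{proof}
Number the episodes of the phase $1,\dots,n'$. For $n=0,\dots,n'$, let $w^n,G^n,W^n$ result from the backward pass with noise $\xi$ and the first $n$ rewards. For $n\ge1$ set
\[
Q^n=G^n-G^{n-1},\qquad V^n=W^n-W^{n-1},\qquad \widetilde r^n=r^n+b_{j+1}.
\]
Since $\pi^n_{\xi,h}\propto e^{\alpha G_h^{n-1}}$, we have $V_h^n=\frac1\alpha\log\ip{\pi^n_{\xi,h}}{e^{\alpha Q_h^n}}$. Each $G_h^n$ is a score: we have $\|w_h^n\|_2\le n_j\beta_j$ and all matrices $\Lambda$ dominate $I/2$, so the parameters are bounded by $\Xi$.

We prove by backward induction on $h$ that
\begin{equation}\label{eq:ind}
-n_j(H-h+1)/2\le W_h^0\le0,\qquad |V_h^n|\le C_h\quad(1\le n\le n').
\end{equation}
This is trivial at $H+1$. Assume it at $h+1$. Then $|W_{h+1}^n|\le5Hn_j$, so $W_{h+1}^n/(5Hn_j)$ and $V_{h+1}^n/(4H)$ lie in $\cF$ without clipping.

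For $n=0$, Lemma~\ref{lem:conf} gives
\[
|\phi^\top w_h^0-\PP_hW_{h+1}^0|\le5Hn_j\big(\beta/2+4\sigma_j\sqrt{d\iota}\big)u_{j,h}\le n_j\beta_ju_{j,h}/4 .
\]
Recall that $G_h^0=(1-b_{j,h}^2)(\phi^\top w_h^0-n_jb_{j,h}/4)$ and $W_{h+1}^0\le0$. Considering $b_{j,h}<1$ and $b_{j,h}=1$ separately, we get
\begin{equation}\label{eq:init}
\PP_hW_{h+1}^0-n_jb_{j,h}/2\le G_h^0\le0 .
\end{equation}
This implies the first part of~\eqref{eq:ind}.

For $n\ge1$, the noise cancels in $w_h^n-w_h^{n-1}$. The linear formula in Lemma~\ref{lem:conf} shows that this difference equals $4H\,\LS_{j,h}[V_{h+1}^n/(4H)]$. It therefore predicts $\PP_hV_{h+1}^n$ to within $2H\beta u_{j,h}\le\beta_ju_{j,h}$. Moreover,
\[
Q_h^n=\widetilde r_h^n+(1-b_{j,h}^2)\big(\phi^\top(w_h^n-w_h^{n-1})+b_{j,h}\big)+b_{j,h}^2C_{h+1}.
\]
So Lemma~\ref{lem:backup} applies with $\pi=\pi_\xi^n$, which completes the induction.

Since $G_h^{n'}-W_h^{n'}\le\log A/\alpha$, we have $\sum_n(Q_h^n-V_h^n)\le\log A/\alpha+W_h^0-G_h^0$. Telescoping along $\pi^\star$ and using~\eqref{eq:ind} and~\eqref{eq:init},
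\[
v(\pi^\star,W^0-G^0)=W_1^0(x_1)+\sum_h\E_{\pi^\star}[\PP_hW_{h+1}^0-G_h^0]\le\frac{n_j}2v(\pi^\star,b_j).
\]
Summing~\eqref{eq:opt} over $n$ now gives
\[
\sum_nv(\pi^\star,r^n)+n'v(\pi^\star,b_{j+1})\le\sum_nV_1^n(x_1)+\frac{H\log A}\alpha+\frac{n_j}2v(\pi^\star,b_j).
\]
By~\eqref{eq:own} and $\bar e_h\le10Hb_{j,h}$, we have $V_1^n(x_1)\le v(\pi_\xi^n,r^n)+8\alpha H^3+10Hv(\pi_\xi^n,b_j+b_{j+1})$. The lemma follows.
\end{proof}

Within an epoch, phase $j+1$ occurs only after a full phase of length $n_j=n_{j+1}/2$. The last two terms of Lemma~\ref{lem:phase} therefore telescope to at most $BH/2$ per epoch.

Sum the lemma over all phases and integrate over a standard Gaussian $\xi$, keeping the realized history fixed. Values of $\xi$ that are not good have probability at most $1/K$, so they contribute at most $H$.

The actual noise of episode $k$ is independent of the preceding history. Hence $\E_\xi v(\pi_\xi^k,r^k)$ is the conditional mean of $v(\pi^{(k)},r^k)$. Likewise, $\E_\xi v(\pi_\xi^k,b_j+b_{j+1})$ is the conditional mean of
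\[
X_k=\sum_h(b_{j,h}+b_{j+1,h})(x_h^k,a_h^k)\in[0,2H],
\]
where $j$ is the phase of episode $k$. Two applications of (F3) give, with overall probability at least $1-\gamma$,
\[
\reg(K)=\tO\Big(NBH+\frac{NH}\alpha+\alpha H^3K+H\sqrt K+H^2+H\sum_kX_k\Big).
\]
Copy $j$ appears in $X_k$ only during phases $j-1$ and $j$, hence in at most $2n_jN$ episodes. Lemma~\ref{lem:design} gives $N=\tO(dH)$ and
\[
\sum_kX_k\le2HBN+H\sum_{j=1}^J\beta_j\big(\sqrt{2n_jN\ell}+\ell/\kappa_j\big).
\]
The bracket is $\tO(d^2H\sqrt{n_j})$. Also $\beta_j=\tO\big(dH+\sqrt{dHK/n_j}/\epsilon\big)$ and $n_j\le2K$. Thus $\sum_kX_k=\tO(d^3H^3\sqrt K/\epsilon)$. The other terms in the regret bound are $\tO(dH^{5/2}\sqrt K/\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

Let $\cS=\{x_1\}\cup[K]$, $\cA=\{-1,1\}$ and $\phi\equiv1$. Every transition is uniform on $[K]$, and first-stage rewards are zero. Draw independent biases $\vartheta_x\sim\mathrm{Unif}[-1,1]$ for $x\in[K]$. Given these, draw independent signs $z_{k,x}$ with mean $\vartheta_x$. Independently, draw $s_k\sim\mathrm{Bernoulli}(q)$, where $q=\min\{1,1/(14\epsilon\sqrt K)\}$. Set
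\[
r_2^k(x,a)=(1+s_k\,a\,z_{k,x})/2\qquad(x\in[K]),
\]
and $r_2^k(x_1,\cdot)=0$. Each user's states are drawn in advance and do not depend on her actions.

Let $y_k$ and $a_k$ be the second-stage state and action of episode $k$. Given $\vartheta$, the pair $(s_k,z_k)$ is independent of $(y_k,a_k)$. The policy $a=\operatorname{sign}\vartheta_x$ earns $K/2+qK/4$ in expectation. Hence
\begin{equation}\label{eq:lb}
\E\,\reg(K)\ge\frac{qK}4-\frac q2\sum_k\E[a_k\vartheta_{y_k}].
\end{equation}

Fix $k$. Condition on $s$, on all states, and on the biases and signs at states other than $x=y_k$. Let $F(t)$ be the conditional mean of $a_k$ given $\vartheta_x=t$. The action depends on $\vartheta_x$ only through the signs $z_{i,x}$ with $i<k$ and $s_i=1$. Differentiating their product law gives
\[
(1-t^2)F'(t)=\E\Big[a_k\sum_{i<k}s_i(z_{i,x}-t)\ \Big|\ \vartheta_x=t\Big].
\]
For uniform $t$, integration by parts gives $\E[(1-t^2)F'(t)]=2\E[tF(t)]$. Summing over $k$,
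\begin{equation}\label{eq:fp}
2\sum_k\E[a_k\vartheta_{y_k}]=\sum_i\E[s_iT_i],\qquad T_i=\sum_{k>i}a_k(z_{i,y_k}-\vartheta_{y_k}).
\end{equation}

Define $T_i'$ in the same way, but with the actions taken from a run in which user $i$'s signs are redrawn independently given $\vartheta$. Given $\vartheta$, those actions are independent of $z_i$. So $\E[T_i'\mid s]=0$ and
\[
\E[(T_i')^2\mid s]\le\E\sum_x|\{k:y_k=x\}|^2\le2K .
\]
With both inputs fixed, $T_i$ and $T_i'$ are the same function of $\mathcal M_{-i}$, and this function is bounded by $2K$. Integrating the JDP inequality over its positive and negative tails, and then averaging over the inputs, gives
\[
\E[T_i\mid s]\le\E[T_i'\mid s]+(e^\epsilon-1)\E\big[|T_i'|\,\big|\,s\big]+4K\delta\le2\epsilon\sqrt{2K}+4\epsilon\sqrt K\le7\epsilon\sqrt K .
\]
By~\eqref{eq:fp}, $\sum_k\E[a_k\vartheta_{y_k}]\le\frac72qK\epsilon\sqrt K\le K/4$. Then~\eqref{eq:lb} gives $\E\,\reg(K)\ge qK/8$. The rewards were drawn before the interaction, so some fixed reward sequence attains this bound. \qed

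\end{document}
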